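# A Short Proof of Exact Reconstruction via Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chartrand showed that a sparse signal is the unique global minimizer of the $\ell^p$ quasinorm, $0<p\le 1$, among the signals with the same measurements, provided that two restricted isometry constants satisfy a linear inequality. We give a short, self-contained proof that replaces the usual sorting and block decomposition with one variance computation. It covers complex signals and the whole range of the theorem's parameters, including those for which the orders of the constants are not integers. The upper isometry bound is needed only for single columns.

**Index Terms**—Compressed sensing, empirical method, nonconvex optimization, restricted isometry constants.

## I. INTRODUCTION

A basic question in *compressed sensing* [1], [2] is when a sparse signal can be identified from a small number of linear measurements. Let $\Phi$ be an $M\times N$ matrix, and let $x\in\mathbb{C}^N$ have $K=\|x\|_0$ nonzero entries. Given the data $\Phi x$, one tries to recover $x$ by solving

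$$\min_u \|u\|_p, \quad \text{subject to } \Phi u=\Phi x, \tag{1}$$

where $\|u\|_p^p=\sum_j|u_j|^p$. The choice $p=1$ gives a convex problem. Chartrand [3] gave a sufficient condition for $x$ to be the only solution of (1) for any given $p\in(0,1]$, along with numerical evidence that taking $p<1$ saves measurements.

The shortest earlier proof known to us sorts the entries of a null vector of $\Phi$ and cuts them into blocks of equal length. It bounds each block in terms of the preceding one, applies an isometry estimate to every block, and sums the results. The block length is determined by the parameters of the theorem, and must be an integer.

In this letter we construct a single test vector instead. We keep the large entries of the null vector and replace the small ones by a few random spikes. The resulting vector is sparse, so $\Phi$ cannot shrink it much, yet its image is little more than sampling noise. Comparing these two facts gives exactly the constant in Chartrand's condition. We first prove the theorem and relate the argument to earlier work. We then give some examples that can be checked by hand.

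## II. RESTRICTED ISOMETRY CONSTANTS

Write $e_j$ for the standard basis vectors and $\varphi_j=\Phi e_j$ for the columns of $\Phi$. For a vector $h$ and an index set $T$, let $h_T$ agree with $h$ on $T$ and vanish elsewhere. As in [3], [4], for a real number $S\ge0$ the restricted isometry constant $\delta_S$ is the least nonnegative number for which

$$(1-\delta_S)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_S)\|z\|_2^2 \quad\text{whenever } \|z\|_0\le S. \tag{2}$$

Thus $\delta_S=\delta_{\lfloor S\rfloor}$, the constants are nondecreasing in $S$, and $\|\varphi_j\|_2^2\le1+\delta_1$.

*Theorem 1:* Let $\Phi\in\mathbb{C}^{M\times N}$, $x\in\mathbb{C}^N$, and $K=\|x\|_0$. Fix $p\in(0,1]$ and $b>1$, and put $a=b^{p/(2-p)}$. If

$$\delta_{aK}+b\,\delta_{(a+1)K}<b-1, \tag{3}$$

then $x$ is the unique minimizer of (1). The same is true if (3) is replaced by

$$\delta_{1}+b\,\delta_{(a+1)K}<b-1. \tag{4}$$

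The first assertion is Theorem 1 of [3]. The second comes from our proof at no extra cost.

*Proof:* The case $x=0$ is trivial. Otherwise $aK\ge1$, so (3) implies (4), and we assume (4). Suppose that some $h\ne0$ satisfies $\Phi h=0$ and $\|x+h\|_p\le\|x\|_p$. Let $T$ be the support of $x$. Since $|\cdot|^p$ is subadditive,

$$\|x\|_p^p\ge\|x+h\|_p^p\ge\|x\|_p^p-\|h_T\|_p^p+\|h_{T^c}\|_p^p .$$

Hence $\|h_{T^c}\|_p\le\|h_T\|_p$, and in particular $h_T\neq0$. We need only this inequality and $\Phi h=0$, so we may rescale $h$ to have $\|h_T\|_p^p=aK$. Hölder's inequality then gives

$$\|h_T\|_2^2\ge K\left(\|h_T\|_p^p/K\right)^{2/p}=a^{2/p}K=abK. \tag{5}$$

Let $m$ be the number of entries of $h_{T^c}$ of modulus greater than 1, and let $v$ be $h_{T^c}$ with those entries set to zero. Then

$$m+\|v\|_1=\sum_{j\notin T}\min(1,|h_j|)\le\|h_{T^c}\|_p^p\le aK. \tag{6}$$

Put $n=\lfloor\|v\|_1\rfloor$. Let the random vector $Y$ equal $(v_j/|v_j|)e_j$ with probability $|v_j|/(n+1)$, for each $j$ with $v_j\ne0$, and equal $0$ with the remaining probability. Take $n$ independent copies of $Y$ (none if $n=0$), and set

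$$z=h-v+Y_1+\dots+Y_n .$$

Every outcome has $z_T=h_T$ and, by (6), $\|z\|_0\le K+m+n\le(a+1)K$. Since (4) forces $\delta_{(a+1)K}<1$, it follows from (2) and (5) that

$$\|\Phi z\|_2^2\ge(1-\delta_{(a+1)K})\,abK. \tag{7}$$

Now let $\mu=\mathbb{E}\,\Phi Y=\Phi v/(n+1)$. Because $\Phi h=0$, we have $\Phi z=\sum_{i=1}^n(\Phi Y_i-\mu)-\mu$. The terms of the sum are independent and have mean zero, so

$$\begin{aligned}
\mathbb{E}\|\Phi z\|_2^2&=n\,\mathbb{E}\|\Phi Y-\mu\|_2^2+\|\mu\|_2^2\\
&\le(n+1)\,\mathbb{E}\|\Phi Y\|_2^2=\sum_j|v_j|\,\|\varphi_j\|_2^2\le(1+\delta_1)\,aK.
\end{aligned} \tag{8}$$

The first inequality holds because $\mathbb{E}\|\Phi Y\|_2^2=\mathbb{E}\|\Phi Y-\mu\|_2^2+\|\mu\|_2^2$, and the second follows from (6). Together, (7) and (8) give $b(1-\delta_{(a+1)K})\le1+\delta_1$, contradicting (4). $\square$

The steps through (5) are standard, and are shared with the block argument, which Chartrand [5] adapted from work on $p=1$ such as [6]. What follows (5) replaces the sorting, the partition, the comparison of neighboring blocks, and the summation over blocks. The block argument also needs an integer block length $aK$. Accordingly, Saab and Yılmaz [7, Theorem 1.5] include that restriction when they state the theorem. The proof above has no such restriction.

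The ingredients have the following sources. Splitting a null vector at a threshold, as in (6), is the method of Cai and Zhang [8] for $p=1$ and of Song and Xia [9] for $p<1$. Those authors go on to use a decomposition lemma for polytopes and a quadratic identity with optimized parameters. For real data, the longer argument of [9] yields the sufficient condition $\delta_{\lceil(a+1)K\rceil}<\sqrt{b/(b+1)}$. This is less demanding than (4) when $aK$ is an integer, so we do not claim that (4) is the best available condition.

The random spikes are Maurey's empirical method [10]. The closest use of it that we know is by Lecué and Mendelson [11, Theorem B], following Oliveira [12]. They derive $\ell^1$ reconstruction from a lower bound on sparse vectors and an upper bound on columns. Their theorem concerns $p=1$ and does not give the constant in (3). Treating the large coefficients separately is also familiar in the sparse approximation of $\ell^p$-summable expansions [13], [14].

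Our contribution is to combine these devices so that nothing is lost in the constant or in the order. Two details make this possible. First, (6) charges the large entries and the spikes to the same budget $aK$. Second, we draw $n$ spikes, although an unbiased estimate of $v$ would take $n+1$. By (8), the resulting bias fits within the bound for the omitted spike. (The same gain of one term is known in greedy approximation [15].) This keeps $\|z\|_0$ at most $(a+1)K$ when $aK$ is not an integer.

Fractional orders arise in the limit of small $p$. Corollary 2 of [3] uses a value of $aK$ strictly between $K$ and $K+1$ to obtain reconstruction for some $p>0$ when $\delta_{2K+1}<1$. The same choice gives the following.

*Corollary 2:* Let $\Phi$ and $x$ be as in Theorem 1, with $K\ge1$ and $\delta_{2K}<1$. Then $x$ is the unique minimizer of (1) for every $p\in(0,1]$ such that

$$\frac{1+\delta_1}{1-\delta_{2K}}<\left(1+\frac1K\right)^{(2-p)/p}, \tag{9}$$

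and hence for all sufficiently small $p>0$.

*Proof:* Take $b$ strictly between the two sides of (9). Then $b>1$ and $1<a<1+1/K$, so $\delta_{(a+1)K}=\delta_{2K}$. The inequality $1+\delta_1<b(1-\delta_{2K})$ is therefore (4). $\square$

That $\delta_{2K}<1$ suffices for some $p>0$ is already known; see Sun [16].

## III. EXAMPLES

We first illustrate the role of fractional orders. Take $p=1/2$ and $b=3$. Then $a=3^{1/3}$ is irrational, so $aK$ is not an integer for any $K\geq1$. For $K=2$ we have $aK\approx2.88$, and (3) reads

$$\delta_2+3\delta_4<2. \tag{10}$$

The block argument must use a nearby integer length. Length 2 corresponds to $a=b=1$ and gives the impossible condition $\delta_2+\delta_4<0$. Length 3 gives $\delta_3+\frac{27}{8}\delta_5<\frac{19}{8}$, which involves constants of higher order. The proof in Section II gives (10) directly, and shows that $\delta_1+3\delta_4<2$ is enough.

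To see the test vector in a small case, let $K=1$, $p=1$, $a=b=3/2$, and $T=\{1\}$. Suppose that $h=(3/2,1/2,1/2,1/2)$ is a null vector. Then $m=0$, $v=(0,1/2,1/2,1/2)$, and $n=1$. The vector $Y$ is equally likely to be $0$, $e_2$, $e_3$, or $e_4$, and $z=\frac32e_1+Y_1$ has at most two nonzero entries. A second spike would make $z$ an unbiased estimate of $h$, but could produce three nonzero entries, more than the permitted $(a+1)K=5/2$.

Finally, consider the Fourier measurements used in [3]. If $\Phi$ consists of $M$ rows of the discrete Fourier transform matrix, scaled to have entries of modulus $M^{-1/2}$, then $\delta_1=0$. Condition (4) becomes

$$\delta_{(a+1)K}<1-a^{1-2/p}. \tag{11}$$

With $a=3$, this is $\delta_{4K}<2/3$ for $p=1$ and $\delta_{4K}<26/27$ for $p=1/2$.

## IV. CONCLUSIONS

Chartrand's condition for exact reconstruction follows from applying the lower isometry bound to one random sparse vector and computing the mean square of its image. The same computation serves for real and complex data, for all $p\in(0,1]$, and for all $b>1$. The only upper bound it requires is on the columns of the measurement matrix. Like the original theorem, the result concerns global minimizers, and gives no guarantee that a local method will find them.
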